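# Ball Noise Is Instance-Optimal for Randomized Smoothing, and Gaussian Noise Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian noise is widely regarded as the best choice for Randomized Smoothing (RS) against $\ell_2$ adversaries. The evidence compares distributions of equal variance, and leaves open how well a classifier can perform under each. We compare them task by task, allowing the best base classifier for each. We prove that the uniform distribution on a Euclidean ball is optimal on every task up to a dimension-free factor. The competitor may use any spherically symmetric noise and any sampling-based certificate, including Double Sampling Randomized Smoothing (DSRS). If the task is placed in a random position and orientation, the competitor may be an arbitrary randomized mechanism, and the result holds for every $\ell_p$ with $2\le p\le\infty$. We also determine the worst-case loss of the exponential Gaussian families. It is $\Theta(d^{1/4})$ for Gaussian noise and $\Theta((d/\eta)^{1/4})$ for the Exponential Standard Gaussian with exponent $1\le\eta\le d$.

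## 1. Introduction

Neural classifiers can be fooled by small changes to their inputs. RS (Lecuyer et al., 2019; Cohen et al., 2019) defends against this by classifying a noisy copy of the input, and it converts the probability of the correct label into a certified radius. Its main design choice is the noise.

Shu et al. (2024) studied this choice for the Exponential Standard Gaussian (ESG) and Exponential General Gaussian (EGG) families. They found that, at fixed variance and for $d\gg\eta$, the relation between probability and radius for ESG barely depends on the exponent $\eta$. They concluded that many ESG distributions share the Gaussian's position as the best noise.

That relation is only half of the matter. The other half is the probability that a classifier can reach under the noise, and variance does not determine it. We therefore ask: *given a classification task, which noise admits the largest certified radius, and is one noise best for all tasks?*

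We show that one noise is, in the following sense. Call the position and orientation of a task its *pose*. A mechanism that is built for a known pose can do part of the classification itself. Among mechanisms chosen independently of the pose, none beats ball noise on any task by more than a dimension-free factor. The competitor's base classifier may depend on both the task and the pose.

Our contributions are the following.

- **An optimal noise (Theorem 5.1).** Ball noise matches every such mechanism and every sampling-based certificate, example by example, for all $2\le p\le\infty$. In particular, at a fixed sample size and margin, such a mechanism escapes the curse of dimensionality on a task only if ball noise does.
- **The effect of the exponent (Theorem 6.1).** EGG with parameters $k,\eta$ loses a worst-case factor of order $\sqrt d/((d-2k)\eta)^{1/4}$. For Gaussian noise this is $d^{1/4}$.
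- **The role of the pose (Proposition 7.1).** No mechanism is optimal against competitors that know the pose.

## 2. Related work

The closest result is the Wulff crystal theorem of Yang et al. (2020). For $\ell_2$, it says that spherical level sets minimize the sensitivity to infinitesimal shifts when their volumes are prescribed. It does not choose a radial profile, so it does not separate ball noise from Gaussian noise. In differential privacy, Dong et al. (2021) and Wei et al. (2026) prove forms of asymptotic Gaussian optimality at a given mean squared error. None of these results compares accuracy on a given task.

Blum et al. (2020), Kumar et al. (2020) and Yang et al. (2020) established the curse of dimensionality for $p>2$. Responses include new distributions (Zhang et al., 2020), richer certificates (Mohapatra et al., 2020; Li et al., 2022; Ettedgui et al., 2022), and the EGG analysis of Shu et al. (2024). The $\Omega(\sqrt d)$ radii of Li et al. and Shu et al. use a probability that equals one exactly. We treat certificates obtained from finitely many samples.

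Optimality for all tasks at once was proved for the private release of a single count by Ghosh et al. (2009). Brenner and Nissim (2010) showed that its exact form fails for richer queries.

Our proof borrows several ideas. Mapping to Hilbert space and averaging over translations is used by Andoni et al. (2015) for sketching. Telescoping entropy along a filtration is standard, as in Raghavendra and Tan (2012). Inverting the noise operator to remove bias is classical in functional estimation (Koltchinskii and Zhilova, 2021). For Gaussian noise, the $d^{1/4}$ in our example is the classical signal detection rate (Ingster and Suslina, 2003).

## 3. Preliminaries

**Problem setup.** Inputs lie in $\mathbb R^d$, $d\ge2$, and labels lie in a finite set $\mathcal Y$ with at least two elements. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $B_L$ for the centered ball of radius $L$, and $\mathrm{TV}$ for total variation distance. The letters $c,C$ denote positive universal constants. Throughout,
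$$2\le p\le\infty,\qquad N\ge400,\qquad 0<\gamma\le\tfrac14,\qquad \chi=\sqrt{\min(p,\ln N)\ln N}.$$
The $\ell_p$ ball of radius $r$ lies in the Euclidean ball of radius $\bar r=rd^{1/2-1/p}$.

**Randomized smoothing.** A *mechanism* is a family of probability measures $P_x$, $x\in\mathbb R^d$, with a jointly measurable density $\pi(x,\omega)$ on a $\sigma$-finite space $(\Omega,\lambda)$. Additive noise is the case where $P_x$ is the law of $x+Z$. The definition also allows input-dependent noise, random features and multi-step procedures. A base classifier is a measurable map $f:\Omega\to\mathcal Y$.

**Certificates.** One condition covers every certification method based on sampling.

**Definition 3.1.** An example $(x,y)$ is *certifiable* for $f$ at $\ell_p$ radius $r$ if there is a probability measure $Q$ on $\Omega$ such that
$$P_{x'}(\{f=y\}\setminus S)\ge\tfrac12+\gamma\qquad\text{whenever }\|x'-x\|_p\le r\text{ and }Q(S)\le1/N .$$

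Here $N$ plays the role of the sample size. The margin $\gamma$ allows the prediction at $x'$ to be computed by sampling. For Gaussian noise and a correct-label probability of at least $0.6$, halving the usual radius gives a constant margin.

**Lemma 3.2.** Consider an algorithm that evaluates the base classifier at no more than $N/5$ adaptively chosen points. It may then claim that label $y$ has probability at least $\frac12+\gamma$ throughout the $\ell_p$ ball of radius $r$ around $x$. Suppose that, for every base classifier, it makes a false claim with probability at most $1/4$. If it makes the claim for $f$ with probability at least $1/2$, then $(x,y)$ is certifiable for $f$ at radius $r$.

This covers the Neyman–Pearson (NP), DSRS and higher-order certificates, each taken with margin $\gamma$.

Let $q$ be the density of the part of $Q$ that is absolutely continuous with respect to $\lambda$. After removing a $\lambda$-null set, $\{\pi(x',\cdot)>Nq\}$ has $Q$-measure at most $1/N$. Hence a certifiable example satisfies
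$$\int_{\{f=y\}}\min\big(\pi(x',\cdot),Nq\big)\,d\lambda\ge\tfrac12+\gamma\quad\text{for }\|x'-x\|_p\le r,\qquad \int q\,d\lambda\le1. \tag{1}$$

**Poses.** Suppose the inputs of interest lie in $B_\rho$, and fix any $L\ge d(\rho+\bar r)$. A *random pose* is the map $gx=Ux+t$, where $U$ is uniform on $O(d)$ and $t$ is independent and uniform on $B_L$. The competitor fixes a mechanism and chooses a base classifier $f_g$ for each pose, jointly measurably.

Its *certified set* $\mathcal C_p(r)$ consists of the examples $(x,y)$, $x\in B_\rho$, such that $(gx,y)$ is certifiable for $f_g$ at $\ell_p$ radius $r$ on a set of poses of probability at least $1-\gamma/2$.

## 4. Ball noise and exponential Gaussian distributions

*Ball noise* of radius $R$ is uniform on $B_R$. The EGG density is proportional to $|z|^{-2k}\exp(-(|z|/s)^\eta)$, where $k\ge0$ and $s>0$. ESG is the case $k=0$. It is Gaussian at $\eta=2$ and tends to ball noise as $\eta\to\infty$. We write $m=d-2k$.

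**Lemma 4.1.** Let $Z$ have a radially nonincreasing density, and suppose $\mathbb P\{f(x+Z)=y\}\ge0.9$. Then NP certifies $(x,y)$, and $(x,y)$ is certifiable, at $\ell_2$ radius
$$\frac{\sqrt d}{4(d-1)\,\mathbb E|Z|^{-1}}.$$
For ball noise this radius is $R/(4\sqrt d)$.

What distinguishes these distributions is how much $|Z|$ fluctuates. We say that a spherically symmetric $Z$ has an *$(R,w)$-shell*, where $0\le w\le1$, if
$$\mathbb P\{(1-w)R^2\le|Z|^2\le R^2\}\ge0.99 .$$
Ball noise has one with $w=\min(1,10/d)$, since $(1-w)^{d/2}\le e^{-5}$.

**Lemma 4.2.** If $m\ge4$ and $1\le\eta\le m$, then EGG noise has an $(R,w)$-shell with $R$ proportional to $s$ and
$$w\le\frac{100}{\sqrt{m\eta}},\qquad \mathbb E|Z|^{-2}\le\frac C{R^2},\qquad R^2\le C\,\mathbb E|Z|^2 .$$

These lemmas are proved in Appendix A.

## 5. Ball noise's certifications: optimal on every task

**Theorem 5.1 (Instance optimality).** Take any mechanism and any base classifiers $f_g$. Let $Z$ be ball noise of radius $R=c\gamma^4\bar r\sqrt d/\chi$, where $c>0$ is a suitable universal constant. There is one base classifier $f^\star:\mathbb R^d\to\mathcal Y$ such that
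$$\mathbb P\{f^\star(x+Z)=y\}\ge0.9\qquad\text{for every }(x,y)\in\mathcal C_p(r).$$
Moreover:

(a) NP certifies each of these examples at $\ell_2$ radius $c\gamma^4\bar r/(4\chi)$, and hence at $\ell_p$ radius $c\gamma^4r/(4\chi)$.

(b) For $p=2$, one can choose $f^\star$ so that each of them is certifiable at radius $c\gamma^4r/15$.

Part (a) needs only a constant number of samples at a fixed significance level. It loses a factor of order $\sqrt{\ln N}$ for $\ell_2$ and $\ln N$ for $\ell_\infty$. Part (b) holds both sides to Definition 3.1, and the loss then depends on neither $d$ nor $N$.

For spherically symmetric competitors the pose plays no role.

**Corollary 5.2.** Take any bounded task, any spherically symmetric noise with a density, and any base classifier $f$. There are a ball noise and a base classifier for which NP certifies radius $c\gamma^4r/\sqrt{\ln N}$ at every example that was certifiable for $f$ at $\ell_2$ radius $r$.

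*Proof.* Set $f_g=f\circ g^{-1}$. Certifiability in $\ell_2$ is then the same in all poses, so Theorem 5.1 applies. ∎

We deduce Theorem 5.1 from a statement about general shells.

**Theorem 5.3.** There is a universal $c_0>0$ with the following property. If $Z$ has an $(R,w)$-shell and
$$R\le\frac{c_0\gamma^4\,\bar r\sqrt d}{\chi\sqrt{1+dw}},$$
then some $f^\star$ satisfies $\mathbb P\{f^\star(x+Z)=y\}\ge0.9$ for every $(x,y)\in\mathcal C_p(r)$.

The proof, in Appendix B, has three steps.

1. An entropy argument shows that the certifiable part of any mechanism is captured by squares of functions with frequencies of order at most $\sqrt d/\bar r$. This gives smooth class scores.
2. Averaging over rotations makes the traceless derivatives of these scores small. Their Laplacians can remain large.
3. We construct an estimator of the scores from one sample $x+Z$. The Laplacians affect it only through $|Z|$, so their effect can be removed when $|Z|$ is nearly constant.

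Ball noise keeps $|Z|$ constant to relative precision $1/d$, which is what the third step needs. Gaussian noise achieves only $1/\sqrt d$.

## 6. ESG's and EGG's certifications: a fourth-root dependence on the exponent

Define
$$G=\frac{\sqrt d}{(m\eta)^{1/4}}.$$
The *sphere task* puts mass $1/2$ at the origin, with label $0$, and mass $1/2$ uniformly on the unit sphere, with label $1$.

**Theorem 6.1.** Let $m\ge4$ and $1\le\eta\le m$.

(a) Theorem 5.1(a) holds for suitably scaled EGG noise, with its radii divided by $CG$.

(b) On the sphere task, ball noise with NP certifies every example at $\ell_2$ radius $1/100$. Suppose $\ln(4N)\le d/8$. If EGG noise, at any scale and with any base classifier, makes a fraction $1-\gamma/2$ of this task certifiable at $\ell_p$ radius $r$, then
$$\bar r\le\frac CG\sqrt{\frac{\ln N}\gamma}.$$

The proof is in Appendix C. For fixed $N$ and $\gamma$, the two parts match:

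| Noise | Worst-case loss in radius |
|---|---|
| Ball, or ESG with $\eta=d$ | $\Theta(1)$ |
| ESG, $1\le\eta\le d$ | $\Theta((d/\eta)^{1/4})$ |
| Gaussian | $\Theta(d^{1/4})$ |
| EGG with bounded $m\ge4$ and $1\le\eta\le m$ | $\Theta(\sqrt d)$ |

This is consistent with the experiments of Shu et al. (2024), since their exponents $\eta\le8$ change $G$ only by a small constant.

To see the consequence for $\ell_\infty$, enlarge the sphere task by $\sqrt d$, so that typical coordinates have size one. Ball noise then certifies a constant $\ell_\infty$ radius. Gaussian noise certifies $O(d^{-1/4})$, whatever certificate is used. The ball noise here has large variance, as Blum et al. (2020) require, and the classifier succeeds nonetheless.

## 7. Known poses: no mechanism is optimal

**Proposition 7.1.** For $d\ge4$ there is a finite set of examples with the following properties.

(a) In its given pose, some mechanism and base classifier make all of it certifiable at $\ell_2$ radius $\sqrt d/10$.

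(b) If it is contained in $\mathcal C_2(r)$ for some mechanism, then $r\le C\gamma^{-4}d^{1/4}\sqrt{\ln d\,\ln N}$.

The proof is in Appendix D. The mechanism in (a) can be moved to any prescribed pose. So the restriction on competitors in Theorem 5.1 cannot be dropped, even if ball noise is replaced by another mechanism.

## 8. Conclusion

Among mechanisms chosen independently of the pose, ball noise is optimal on every task up to a dimension-free factor. Gaussian noise can lose $d^{1/4}$, and raising the ESG exponent closes this gap at the rate $\eta^{1/4}$.

These results concern the best base classifier. They do not show that it can be trained or evaluated efficiently, and our constants are too weak to predict behavior at current image sizes. The case $p<2$ remains open.

## References

Andoni, A., Krauthgamer, R., Razenshteyn, I. Sketching and embedding are equivalent for norms. STOC, 2015.

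Blum, A., Dick, T., Manoj, N., Zhang, H. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. JMLR, 2020.

Brenner, H., Nissim, K. Impossibility of differentially private universally optimal mechanisms. FOCS, 2010.

Cohen, J., Rosenfeld, E., Kolter, Z. Certified adversarial robustness via randomized smoothing. ICML, 2019.

Dai, F., Xu, Y. *Approximation Theory and Harmonic Analysis on Spheres and Balls.* Springer, 2013.

Dong, J., Su, W., Zhang, L. A central limit theorem for differentially private query answering. NeurIPS, 2021.

Ettedgui, R., Araujo, A., Pinot, R., Chevaleyre, Y., Atif, J. Towards evading the limits of randomized smoothing: a theoretical analysis. arXiv:2206.01715, 2022.

Ghosh, A., Roughgarden, T., Sundararajan, M. Universally utility-maximizing privacy mechanisms. STOC, 2009.

Ingster, Y., Suslina, I. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.

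Koltchinskii, V., Zhilova, M. Efficient estimation of smooth functionals in Gaussian shift models. Ann. Inst. H. Poincaré Probab. Statist., 2021.

Kumar, A., Levine, A., Goldstein, T., Feizi, S. Curse of dimensionality on randomized smoothing for certifiable robustness. ICML, 2020.

Lecuyer, M., et al. Certified robustness to adversarial examples with differential privacy. IEEE S&P, 2019.

Li, L., Zhang, J., Xie, T., Li, B. Double sampling randomized smoothing. ICML, 2022.

Mohapatra, J., et al. Higher-order certification for randomized smoothing. NeurIPS, 2020.

Raghavendra, P., Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

Shu, Y., et al. Effects of exponential Gaussian distribution on (double sampling) randomized smoothing. ICML, 2024.

Wei, Y., Bienstock, A., Polychroniadou, A. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681, 2026.

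Yang, G., et al. Randomized smoothing of all shapes and sizes. ICML, 2020.

Zhang, D., Ye, M., Gong, C., Zhu, Z., Liu, Q. Black-box certification with randomized smoothing: a functional optimization based framework. NeurIPS, 2020.

# Appendix

Throughout, $\Theta$ is uniform on the unit sphere of $\mathbb R^d$.

## A. Proofs of the preliminary lemmas

### A.1 Proof of Lemma 3.2

Pad the algorithm so that it makes exactly $\lfloor N/5\rfloor$ queries. Let $Q$ be the law of a uniformly chosen query in a run on $f$. Given $S$ with $Q(S)\le1/N$, let $f'$ equal $f$ outside $S$ and a label other than $y$ on $S$.

A run on $f$ meets $S$ with probability at most $1/5$. So the algorithm makes its claim for $f'$ with probability at least $1/2-1/5>1/4$. The claim is therefore true for $f'$, and this is the inequality in Definition 3.1. ∎

### A.2 Proof of Lemma 4.1

Let $\varphi$ be the density, with $\nabla\varphi$ understood as a measure. Radial integration by parts gives $\int|\nabla\varphi|=(d-1)\mathbb E|Z|^{-1}$. Since $\mathbb E|\Theta_1|\le d^{-1/2}$,
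$$\mathrm{TV}(Z,Z+v)\le\tfrac12\int|\langle v,\nabla\varphi\rangle|\le\frac{|v|(d-1)\mathbb E|Z|^{-1}}{2\sqrt d}.$$
This is at most $1/8$ within the stated radius. The bound holds for every base classifier, so NP certifies that radius. Taking $Q=P_x$ gives certifiability, because $0.9-\frac18-\frac1N\ge\frac34$. For ball noise, $(d-1)\mathbb E|Z|^{-1}=d/R$. ∎

### A.3 Proof of Lemma 4.2

The variable $(|Z|/s)^\eta$ has law $\Gamma(m/\eta,1)$. Let $\Psi$ be the cumulant generating function of $\ln|Z|-\mathbb E\ln|Z|$. For $t\ge-2$, the series for the trigamma function gives
$$\Psi''(t)=\sum_{j\ge0}\frac1{(m+t+j\eta)^2}\le\frac4{m^2}+\frac2{m\eta}\le\frac6{m\eta}.$$
Put $b=25/\sqrt{m\eta}$ and $R=\exp(\mathbb E\ln|Z|+b)$. By Chebyshev's inequality, $e^{-4b}R^2\le|Z|^2\le R^2$ with probability at least $0.99$. So $w=\min(1,4b)$ works.

Since $m\eta\ge4$, we have $\mathbb E(R/|Z|)^2=e^{2b+\Psi(-2)}\le e^{28}$. Jensen's inequality gives $R^2\le e^{25}\,\mathbb E|Z|^2$. ∎

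## B. Proofs of Theorem 5.3 and Theorem 5.1

### B.1 Preliminaries

Let $\mathcal H_l$ be the space of symmetric traceless tensors of order $l$. The map $T\mapsto\langle T,z^{\otimes l}\rangle$ identifies it with the homogeneous harmonic polynomials of degree $l$. We use three standard facts about spherical harmonics (see Dai and Xu, 2013, Chapter 1).

- **(H1)** $\mathcal H_l$ is irreducible under $O(d)$. Its dimension satisfies $d_l\ge\binom{d+l-2}l\ge(d/2)^l/l!$.
- **(H2)** A homogeneous polynomial of degree $j$ has a unique expansion $\sum_{l+2i=j}|z|^{2i}H_l(z)$ with $H_l$ homogeneous harmonic of degree $l$. The term $i=0$ corresponds to orthogonal projection onto $\mathcal H_j$. Also,
$$\Delta(|z|^{2i}H_l)=4i\,(d/2+l+i-1)\,|z|^{2i-2}H_l .$$
- **(H3)** For $T\in\mathcal H_l$,
$$\mathbb E\langle T,\Theta^{\otimes l}\rangle^2=\frac{l!\,|T|^2}{d(d+2)\cdots(d+2l-2)}\le\frac{l!\,|T|^2}{d^l}.$$

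Write $\nabla^lF$ for the tensor of $l$-th derivatives and $\nabla_0^lF$ for its projection onto $\mathcal H_l$. Call a smooth function $F$ *$(M,B)$-regular* if, for all $x$ and all $l,i\ge0$,
$$|\nabla^l\Delta^iF(x)|\le MB^{l+2i},\qquad|\nabla_0^l\Delta^iF(x)|\le MB^{l+2i}/\sqrt{d_l}. \tag{2}$$

### B.2 Extracting the certifiable part of a mechanism

Set
$$n=\Big\lceil\frac{8(1+\ln N)}\gamma\Big\rceil\le\frac{10\ln N}\gamma,\qquad a=\frac{\gamma^2r}{80\chi d^{1/p}}.$$
Let $V_1,\dots,V_n$ be independent and uniform on $[-a,a]^d$, and let $V$ be their sum. Use Khintchine's inequality when $p\le n$, and $\|V\|_\infty\le na$ otherwise. This gives
$$\mathbb E\|V\|_p\le d^{1/p}a\sqrt{n\min(p,n)}\le\gamma r/8 .$$
Hence
$$\mathbb P\{\|V\|_p>r\}\le\gamma/8. \tag{3}$$

For functions on $\mathbb R^d\times\Omega$, let $K\phi(z,\omega)=\mathbb E\,\phi(z+V_1,\omega)$. Define
$$\pi_0(z,\omega)=\frac{\pi(z,\omega)\,\mathbf 1\{|z|\le L+\rho+\bar r\}}{\operatorname{vol}B_L},\qquad\phi_j=K\sqrt{K^{n-j}\pi_0},\qquad u=\frac1n\sum_{j=1}^nK^{j-1}(\phi_j^2).$$
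The total mass of $\pi_0$ is at most $(1+1/d)^d\le3$. For $v\in L_1(\mathbb R^d\times\Omega)$ and a label $y$, put
$$A_y[v](x)=\mathbb E_U\int_{B_L}\int_{\{f_{(U,t)}=y\}}v(Ux+t,\omega)\,d\lambda(\omega)\,dt .$$

**Lemma B.1.** The functions $A_y[u]$ are nonnegative and their sum is at most $1$. If $(x,y)\in\mathcal C_p(r)$, then $A_y[u](x)\ge\frac12+0.4\gamma$.

*Proof.* Jensen's inequality gives $0\le u\le K^n\pi_0$. So $\int u(z,\cdot)\,d\lambda\le1/\operatorname{vol}B_L$ for every $z$, which proves the first claim.

Fix a pose $g$ in which $(gx,y)$ is certifiable. Let $z=gx$ and take $q$ from (1). For each $\omega$, define
$$X=\mathbf 1\{f_g(\omega)=y\}\,\mathbf 1\{\|V\|_p\le r\}\min\big(\pi(z+V,\omega),Nq(\omega)\big).$$
Let $\mathbb E_j$ denote conditioning on $V_1,\dots,V_j$, and put $X_j=\mathbb E_jX$. By (1) and (3),
$$\tfrac12+\tfrac78\gamma\le\int X_0\,d\lambda\le1. \tag{4}$$
When $\|V\|_p\le r$ we have $|z+V|\le L+\rho+\bar r$. So $X\le\operatorname{vol}(B_L)\mathbf 1\{f_g=y\}\,\pi_0(z+V,\omega)$, and monotonicity gives
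$$\frac1n\sum_{j=1}^n\mathbb E\big(\mathbb E_{j-1}\sqrt{X_j}\big)^2\le\operatorname{vol}(B_L)\,\mathbf 1\{f_g=y\}\,u(z,\omega). \tag{5}$$

Every bounded random variable $Y\ge0$ satisfies
$$\mathbb EY-(\mathbb E\sqrt Y)^2\le\mathbb E[Y\ln Y]-\mathbb EY\ln\mathbb EY .$$
Indeed, by homogeneity we may assume $\mathbb EY=1$. Jensen's inequality under the measure weighted by $Y$ then gives $\mathbb E[Y\ln Y]\ge-2\ln\mathbb E\sqrt Y\ge1-(\mathbb E\sqrt Y)^2$.

Apply this conditionally to each $X_j$ and sum. The entropies telescope, and $X\le Nq$, so
$$\sum_{j=1}^n\Big[X_0-\mathbb E\big(\mathbb E_{j-1}\sqrt{X_j}\big)^2\Big]\le X_0\ln\frac{Nq}{X_0}\le X_0\ln N+q .$$
Integrating over $\omega$ and using (4) and (5),
$$\operatorname{vol}(B_L)\int_{\{f_g=y\}}u(gx,\cdot)\,d\lambda\ge\tfrac12+\tfrac78\gamma-\frac{1+\ln N}n\ge\tfrac12+\tfrac34\gamma .$$
The average of the left side over all poses is $A_y[u](x)$. It is therefore at least $(1-\frac\gamma2)(\frac12+\frac34\gamma)\ge\frac12+0.4\gamma$. ∎

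### B.3 Regular class scores

**Lemma B.2.** Let $B=240/(a\gamma)$. There are functions $F_y$ with $|F_y-A_y[u]|\le\gamma/10$ everywhere, such that every signed sum $\sum_y\pm F_y$ is $(3,B)$-regular.

*Proof.* The Fourier multiplier of $K$ is $\prod_i\frac{\sin(a\xi_i)}{a\xi_i}$. Since $(\sin t/t)^2\le(1+t^2/3)^{-1}$, its absolute value is at most $(1+a^2|\xi|^2/3)^{-1/2}\le2/(a|\xi|)$.

Let $\psi_j$ be obtained from $\phi_j$ by deleting the frequencies $|\xi|>B/2$ in the variable $z$. It is real. Plancherel's theorem gives
$$\|\psi_j\|_2\le\|\phi_j\|_2\le\sqrt3,\qquad\|\phi_j-\psi_j\|_2\le\frac{4\sqrt3}{aB}.$$
Thus $\|\phi_j^2-\psi_j^2\|_1\le24/(aB)=\gamma/10$. Put
$$\tilde u=\frac1n\sum_{j=1}^nK^{j-1}(\psi_j^2),\qquad F_y=A_y[\tilde u].$$
Then $|F_y-A_y[u]|\le\|u-\tilde u\|_1\le\gamma/10$.

By the Leibniz rule, $\nabla^l\Delta^i(\psi_j^2)$ is a sum of $2^{l+2i}$ terms. Each term contracts $\nabla^{l_1}\Delta^{i_1}\psi_j$ with $\nabla^{l_2}\Delta^{i_2}\psi_j$ along some shared indices, where $l_1+l_2+2i_1+2i_2=l+2i$. Such a contraction is a matrix product, so its norm is at most the product of the two norms. By Cauchy–Schwarz and Plancherel, each term has $L_1$ norm at most $3(B/2)^{l+2i}$. Hence
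$$\iint|\nabla^l\Delta^i\tilde u|\,dz\,d\lambda\le3B^{l+2i}. \tag{6}$$

A signed sum of the $F_y$ has the form
$$F(x)=\mathbb E_U\iint b(U,t,\omega)\,\tilde u(Ux+t,\omega)\,d\lambda\,dt,\qquad|b|\le1 .$$
Inequality (6) justifies differentiation under the integral and gives the first bound in (2).

For the second bound, take $T\in\mathcal H_l$ with $|T|=1$. Substituting $z=Ux+t$ for each $U$ gives
$$|\langle T,\nabla^l\Delta^iF(x)\rangle|\le\iint\mathbb E_U\big|\langle U^{\otimes l}T,\nabla^l\Delta^i\tilde u(z,\omega)\rangle\big|\,dz\,d\lambda .$$
The second-moment operator of $U^{\otimes l}T$ on $\mathcal H_l$ is symmetric, has trace $1$, and commutes with $O(d)$. By (H1), it is the identity divided by $d_l$. The integrand is therefore at most $|\nabla^l\Delta^i\tilde u|/\sqrt{d_l}$, and (6) finishes the proof. ∎

### B.4 Estimating a regular function from one sample

**Lemma B.3.** Let $0<\varepsilon\le1/8$, $0\le w\le1$ and $RB\le\varepsilon d/\sqrt{1+dw}$. There is a linear map $F\mapsto h$ such that, for every $(M,B)$-regular $F$, the function $h$ is smooth and
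$$\Big(\mathbb E\big[h(x+\sqrt\theta R\Theta)-F(x)\big]^2\Big)^{1/2}\le30M\varepsilon\qquad\text{for all }x\in\mathbb R^d,\ \theta\in[1-w,1].$$

*Proof.* Put $\nu=d/2$ and $\kappa=RB/d\le\varepsilon$. With $(\alpha)_i=\alpha(\alpha+1)\cdots(\alpha+i-1)$, define the normalized Bessel functions
$$E_\alpha(\zeta)=\sum_{i\ge0}\frac{\zeta^i}{i!\,(\alpha)_i}.$$
Comparing coefficients gives
$$E_\alpha=E_{\alpha+1}+\frac{\zeta}{\alpha(\alpha+1)}E_{\alpha+2},\qquad E_\alpha'=\frac{E_{\alpha+1}}\alpha .$$

*Step 1: ratios.* On the complex disc $|\zeta|\le\nu^2/4$, for every $\alpha\in\{\nu,\nu+1,\dots\}$,
$$E_\alpha\ne0\qquad\text{and}\qquad|E_{\alpha+1}|\le2|E_\alpha|. \tag{7}$$
This holds for large $\alpha$ because $E_\alpha\to1$ uniformly. It passes from $\alpha+1$ to $\alpha$, since
$$|E_\alpha|\ge|E_{\alpha+1}|-\tfrac14|E_{\alpha+2}|\ge\tfrac12|E_{\alpha+1}| .$$
In particular $|E_\nu'/E_\nu|\le2/\nu$ on the disc.

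Let $W=R^2B^2/4=\kappa^2\nu^2$, so that $2W<\nu^2/4$. Define
$$\mu_l(\zeta)=\frac{E_{\nu+l}(\theta\zeta)}{E_\nu(\zeta)},\qquad\beta=\frac{4W(1-\theta)}\nu\le2\kappa^2dw\le2\varepsilon^2 .$$
Integrate the logarithmic derivative from $\theta\zeta$ to $\zeta$ and use (7). For $|\zeta|\le2W$ this gives
$$|\mu_0-1|\le e^\beta-1,\qquad|\mu_l|\le2^le^\beta. \tag{8}$$

*Step 2: the estimator.* Let $\mathcal L=R^2\Delta/4$. For $\mu(\zeta)=\sum_ib_i\zeta^i$ holomorphic near the disc $|\zeta|\le2W$, set $\mu(\mathcal L)F=\sum_ib_i\mathcal L^iF$. Cauchy's estimates give $\sum_i|b_i|W^i\le2\sup|\mu|$, with the supremum over that disc. By (2), the series converges uniformly with all its derivatives, and
$$\mu(\mathcal L)F\ \text{ is }\ (2M\sup|\mu|,\,B)\text{-regular}. \tag{9}$$
By absolute convergence, products of such functions correspond to compositions of operators. Define
$$h=(1/E_\nu)(\mathcal L)F .$$

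*Step 3: expansion on spheres.* By (9), $h$ equals its Taylor series everywhere. Applying (H2) to each homogeneous Taylor term gives the Pizzetti-type expansion
$$h(x+z)=\sum_{l,i\ge0}\frac{|z|^{2i}}{4^i\,i!\,(\nu+l)_i}\cdot\frac{\langle\nabla_0^l\Delta^ih(x),z^{\otimes l}\rangle}{l!}.$$
To identify a coefficient, apply $\Delta^i$ to the Taylor term of degree $l+2i$ and take the harmonic part. The double series converges absolutely. For $|z|^2=\theta R^2$, summing over $i$ yields
$$h(x+z)=\sum_{l\ge0}\frac{\langle T_l,z^{\otimes l}\rangle}{l!},\qquad T_l=\nabla_0^l\big[\mu_l(\mathcal L)F\big](x).$$
By (8) and (9),
$$|T_0-F(x)|\le2M(e^\beta-1),\qquad|T_l|\le2Me^\beta(2B)^l/\sqrt{d_l}.$$

Take $z=\sqrt\theta R\Theta$. By (H1) and (H3), the term of degree $l\ge1$ has $L_2$ norm at most
$$\frac{R^l}{l!}\sqrt{\frac{l!}{d^l}}\cdot2Me^\beta(2B)^l\sqrt{\frac{2^l\,l!}{d^l}}\le2Me^\beta(3\kappa)^l .$$
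These norms sum to at most $10Me^\beta\kappa\le28M\varepsilon$. The error in degree zero is at most $4M\beta\le M\varepsilon$. ∎

### B.5 Proof of Theorem 5.3

Take the functions $F_y$ from Lemma B.2, for which
$$B=\frac{19200\,\chi\sqrt d}{\gamma^3\bar r}.$$
With $c_0=10^{-8}$, the hypothesis of Lemma B.3 holds for $\varepsilon=\gamma/1000$. Each $F_y$ is half the difference of two signed sums, so it is regular and has an estimator $h_y$. Define $f^\star=\arg\max_yh_y$, breaking ties in a fixed order.

Apply Lemma B.3 to $\sum_y\pm F_y$ and average the squared bound over independent signs. For every $\theta\in[1-w,1]$,
$$\mathbb E\sum_{y'}\big[h_{y'}(x+\sqrt\theta R\Theta)-F_{y'}(x)\big]^2\le(0.09\gamma)^2 .$$
Condition on $|Z|$ and use Markov's inequality. With probability at least $0.99-0.09=0.9$, we have $|h_{y'}(x+Z)-F_{y'}(x)|<0.3\gamma$ for all $y'$.

If $(x,y)\in\mathcal C_p(r)$, Lemmas B.1 and B.2 give $F_y(x)\ge\frac12+0.3\gamma$, and $F_{y'}(x)\le\frac12-0.3\gamma$ for $y'\ne y$. So $f^\star(x+Z)=y$ on that event. ∎

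### B.6 Proof of Theorem 5.1

Take $c=c_0/8$. Ball noise has $\sqrt{1+dw}<4$, so Theorem 5.3 and Lemma 4.1 give the first assertion and (a).

For (b), apply Theorem 5.3 with $r/2$ and $\rho+r/2$ in place of $r$ and $\rho$. Every point within $r/2$ of an example certifiable at radius $r$ is certifiable at radius $r/2$. Hence, for $(x,y)\in\mathcal C_2(r)$,
$$\mathbb P\{f^\star(x+v+Z)=y\}\ge0.9\qquad\text{whenever }|v|\le r/2 .$$

Let $\sigma=R/\sqrt d$, and let $Q$ be uniform on $x+B_{R'}$ with $R'=RN^{1/(2d)}$. Then $R'^2\ge R^2+\sigma^2\ln N$. Suppose $|v|\le c\gamma^4r/15$, which is at most both $r/2$ and $\sigma\sqrt{\ln N}/10$. Chebyshev's inequality gives
$$\mathbb P\{|v+Z|>R'\}\le\mathbb P\{2\langle v,Z\rangle>0.99\,\sigma^2\ln N\}\le0.05 .$$
Inside $x+B_{R'}$, the density of $x+v+Z$ is at most $\sqrt N$ times that of $Q$. So $Q(S)\le1/N$ implies
$$\mathbb P\{x+v+Z\in S\}\le0.05+N^{-1/2}\le0.1 .$$
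Removing $S$ therefore leaves label $y$ with probability at least $0.8\ge\frac12+\gamma$. ∎

## C. Proof of Theorem 6.1

Let $R$ and $w$ be as in Lemma 4.2.

**Part (a).** Since $m\eta\le d^2$, we have $G\ge1$ and $1+dw\le101G^2$. Scale the noise so that equality holds in the hypothesis of Theorem 5.3. By Lemmas 4.1 and 4.2, NP certifies an $\ell_2$ radius of at least $R/(C\sqrt d)$, as claimed.

**Part (b): ball noise.** Let $Z'$ be ball noise of radius $R_0=\sqrt d/25$, and let $f(z)=\mathbf 1\{|z|>R_0\}$. The origin is classified correctly with probability one. For $|x|=1$, an error requires
$$R_0^2-|Z'|^2+2|\langle x,Z'\rangle|\ge1 .$$
The left side is nonnegative and has mean at most $2R_0^2/d+2R_0/\sqrt d<0.1$. Markov's inequality and Lemma 4.1 give the radius $1/100$.

**Part (b): accuracy forces EGG noise to be small.** The hypothesis implies that the origin and a fraction $1-\gamma$ of the sphere are certifiable. So label $0$ has probability at least $\frac12+\gamma$ under $Z$. Under $Z+\Theta$ it has probability at most $1-(1-\gamma)(\frac12+\gamma)\le\frac12$. Hence
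$$\mathrm{TV}(Z,Z+\Theta)\ge\gamma. \tag{10}$$

Let $\varphi$ be the EGG density. Since $m\ge4$, its weak derivatives up to order two are integrable and agree with its pointwise derivatives. By the divergence theorem, $\frac{d}{dt}\mathbb E\varphi(z+t\Theta)$ equals $t/d$ times the average of $\Delta\varphi$ over $z+B_t$. Integrating over $t\in[0,1]$ and then over $z$, after mollification, gives
$$\mathrm{TV}(Z,Z+\Theta)\le\frac{\|\Delta\varphi\|_1}{4d}. \tag{11}$$

Put $u=(|z|/s)^\eta$ and $Y=\eta u-(m-2)$. Direct differentiation gives
$$\Delta\varphi=|z|^{-2}\varphi\,\big[(d-2)Y+Y^2-\eta^2u\big].$$
Under the probability density proportional to $|z|^{-2}\varphi$, the variable $u$ has law $\Gamma((m-2)/\eta,1)$. Under this law, $Y^2$ and $\eta^2u$ both have mean $(m-2)\eta$. Therefore
$$\|\Delta\varphi\|_1\le\big(d\sqrt{m\eta}+2m\eta\big)\,\mathbb E|Z|^{-2}\le\frac{Cd\sqrt{m\eta}}{R^2}.$$
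Together with (10) and (11), this gives
$$R\le C(m\eta)^{1/4}/\sqrt\gamma. \tag{12}$$

**Part (b): small noise forces a small radius.** Let $e$ be uniform on $\{\pm d^{-1/2}\}^d$ and independent of $Z$, so that $\|\bar re\|_p=r$. Put $\tau=\sqrt{2\ln(4N)/d}\le\frac12$. For each fixed $z$, Hoeffding's inequality gives $\mathbb P\{\langle e,z\rangle>\tau|z|\}\le1/(4N)$.

Apply (1) at the origin with $x'=\bar re$, and average over $e$. Bound the minimum by $Nq$ where $\langle e,z\rangle>\tau|z|$, and by the density elsewhere. This gives
$$\tfrac12\le\tfrac14+\mathbb P\big\{\langle e,\bar re+Z\rangle\le\tau|\bar re+Z|\big\}.$$
With probability at least $0.99-\frac1{16}>\frac34$, both $|Z|\le R$ and $|\langle e,Z\rangle|\le4R/\sqrt d$. These two events intersect, so
$$\bar r-4R/\sqrt d\le\tau(\bar r+R).$$
Thus $\bar r\le CR\sqrt{\ln N/d}$, and (12) completes the proof. ∎

## D. Proof of Proposition 7.1

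Let $J=\lceil\log_2(2d)\rceil$. Among the points of $\{0,\dots,J\}^d$, give label $0$ to those with all coordinates even, and label $1$ to those with all coordinates odd.

(a) The mechanism outputs a uniform index $i$ together with $x_i$ rounded to the nearest integer. The base classifier returns the parity of that integer. A perturbation of norm at most $\sqrt d/10$ changes at most $0.04d$ of the rounded values. So Definition 3.1 holds with $Q=P_x$.

(b) Theorem 5.3 and Lemma 4.2 give a base classifier that is correct with probability at least $0.9$ on every example under Gaussian noise of standard deviation
$$\sigma\ge\frac{\gamma^4r}{Cd^{1/4}\sqrt{\ln N}}.$$
It suffices to show that $\sigma<\sqrt J$.

Let $\mu_0$ and $\mu_1$ be the $\mathrm{Binomial}(J,\frac12)$ law conditioned to be even and odd. Then $\mu_0-\mu_1=2^{1-J}(\delta_0-\delta_1)^{*J}$. Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$. The $J$-th Hermite polynomial has second moment $J!$, so
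$$\mathrm{TV}(\mu_0*\varphi_\sigma,\mu_1*\varphi_\sigma)\le2^{-J}\|\varphi_\sigma^{(J)}\|_1\le2^{-J}\sqrt{J!}\,\sigma^{-J}.$$
If $\sigma\ge\sqrt J$, the noisy versions of $\mu_0^{\otimes d}$ and $\mu_1^{\otimes d}$ are at total variation distance at most $d2^{-J}\le\frac12$. The base classifier shows that this distance is at least $0.8$, a contradiction. ∎
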